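# A convergent method of successive averages for dynamic queueing networks with a single origin or a single destination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic vertical queueing model, route costs are in general neither monotone nor continuously differentiable, so the usual convergence proofs for the method of successive averages (MSA) do not apply. It is shown that a form of MSA converges if node arrival times are averaged in place of route flows. At each iteration every link either discharges at capacity or carries nothing, and the arrival times respond to the resulting imbalance at the nodes. The network may have any topology. It must have a single origin or a single destination, positive free-flow times, positive piecewise constant capacities and given piecewise constant demands. With a small fixed step length, the averaged cumulative link inflows eventually stay close to equilibrium. With step lengths that tend to zero and have divergent sum, weighted averages of these inflows converge uniformly to a set of exact continuous-time equilibria, and the link travel times converge. Both results hold from any starting point. The proof uses an entropy inequality in place of monotonicity and gives no rate of convergence.

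## 1 Introduction

MSA moves a predetermined fraction of the way towards an auxiliary solution at each iteration. Its convergence in steady state models is well understood (Powell and Sheffi, 1982, Hough, 2026). Mounce and Carey (2015) proved convergence for pairwise route swapping when costs are monotone and continuously differentiable. They then identified two obstacles in the dynamic vertical queueing model. The cost derivative is discontinuous, and the known Lyapunov function (Mounce, 2006) needs monotonicity, which can fail when routes pass through several bottlenecks (Mounce and Smith, 2007). They left convergence in this model open.

This paper overcomes both obstacles for networks with a single origin or a single destination and piecewise constant data. It does so by changing what is averaged. Each node is given a clock, which records when successive portions of the traffic pass it. The clocks determine all-or-nothing link flows, and a clock is moved later when more traffic leaves its node than arrives. The iteration needs no route enumeration, shortest path calculation or network loading. Section 2 gives the model and section 3 the method. Section 4 shows that clocks with balanced flows describe equilibria, and proves the entropy inequality. Section 5 proves that the averaged flows approach equilibrium, first for a fixed step length (Theorem 3) and then for decreasing step lengths (Theorem 4). No claim is made about MSA applied to route flows.

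Projection methods for dynamic equilibrium are analysed under monotonicity assumptions or relaxations of them (Thong et al., 2020). Methods that avoid such assumptions generally construct the equilibrium forwards in time. Kuwahara and Akamatsu (1993) decomposed the single-origin problem by departure time, and Akamatsu (2001) gave an algorithm for the resulting subproblems. Koch and Skutella (2011) and Cominetti et al. (2015) described equilibria by node arrival times and extended them one linear phase at a time. A phase can now be computed in strongly polynomial time (Cominetti et al., 2026), but there may be infinitely many phases (Mocq et al., 2026). For one origin-destination (OD) pair with constant demand and capacities, Olver et al. (2026) proved uniqueness of journey times, and Olver et al. (2023) proved that packet equilibria and approximate equilibria approach the exact equilibrium. Satsukawa et al. (2019) studied the convergence of random route revisions by finitely many vehicles in unidirectional networks. The method given here updates the whole modelled period at once, solves no subproblem and need not locate the phases. It appears to be the first averaging scheme with predetermined steps that is proved to converge on these networks without a monotonicity assumption.

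Several ideas are taken from earlier work. The clocks are a relaxed form of the labels of Koch and Skutella. Cominetti et al. (2026) close the network with a return link and interpret the label slopes as prices in an exchange market. In those terms the present method is a price adjustment process, and the logarithms in Lemma 3 resemble those in the convex program of Devanur et al. (2016). The local analysis in that lemma is related to the potential arguments of Cominetti et al. (2022) and Olver et al. (2026). Entropy was used for first-in-first-out networks by Bramson (1996). Recovering flows by averaging is familiar from dual subgradient methods (Larsson et al., 1999), and the passage to invariant measures follows Benaïm and Schreiber (2000).

## 2 The dynamic vertical queueing model

The network is a directed graph with $N$ nodes and a finite set $A$ of links. A *step function* means a right-continuous function on $\mathbb R$ with finitely many constant pieces. Link $e$ has a free-flow time $c_e>0$, followed by a bottleneck whose capacity $\nu_e(t)\ge\nu_{\min}>0$ is a step function. Write $M_e(t)=\int_0^t\nu_e$.

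There are finitely many OD pairs. Pair $k$ has an origin $o_k$, a destination $d_k\ne o_k$ and a non-empty set $R_k$ of routes, consisting of all acyclic paths from $o_k$ to $d_k$. Its demand rate $\rho_k(t)\ge0$ is a step function that vanishes outside $[0,1)$. The total demand is $Q=\sum_k\int\rho_k$.

It is assumed throughout that **all pairs have the same origin or all have the same destination**. This node is called the hub. The graph is taken to be strongly connected, which loses no generality. After deleting everything that lies on no route, one may add links from all other nodes to a common origin, or from a common destination to all other nodes. The added links lie on no route.

Let $U_e(t)$ be the cumulative inflow to link $e$, a bounded nondecreasing function that is zero for $t<0$. The exit time $T_e(t)$ for entry at time $t$ is given by the vertical queue formula

$$M_e(T_e(t))=U_e(t)+\sup_{s\le t}\{M_e(s+c_e)-U_e(s)\}.\tag{1}$$

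Thus $T_e$ is nondecreasing, is continuous if $U_e$ is, and satisfies $0\le T_e(t)-t-c_e\le U_e(t)/\nu_{\min}$. Norms and distances are supremum norms unless stated otherwise. For two inflow vectors, (1) gives

$$\|T-\tilde T\|\le 2\|U-\tilde U\|/\nu_{\min}.\tag{2}$$

For departure at time $t$ on route $r$, composing the link exit times gives the time $T_{r,e}(t)$ of entry to link $e$ and the arrival time $T_r(t)$. The route cost is $T_r(t)-t$.

**Definition 1.** *$U$ is an equilibrium inflow vector if there are route flow rates $X_r(t)\ge0$, with $\sum_{r\in R_k}X_r=\rho_k$ almost everywhere, such that*

$$U_e(t)=\sum_{r\ni e}\int X_r(s)\,\mathbf 1\{T_{r,e}(s)\le t\}\,ds\tag{3}$$

*and, for almost every $t$, $X_r(t)>0$ with $r\in R_k$ implies $T_r(t)=\min_{r'\in R_k}T_{r'}(t)$.*

## 3 Discrete averaging processes

Traffic is indexed by $\theta\in[0,\Theta]$, where

$$\Theta=1+\sum_{e\in A}(c_e+Q/\nu_{\min}).$$

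The *clock* $\ell_v(\theta)$ is the proposed time at which traffic with index $\theta$ passes node $v$. The feasible set is

$$D=\Big\{\ell:\ \ell(0)=0,\ \text{each }\ell_v\text{ is nondecreasing},\ \sum_v\ell_v(\theta)=N\theta\ \text{for all }\theta\Big\}.$$

Every clock is $N$-Lipschitz, and $D$ is compact and convex with diameter at most $N\Theta$. Because the index is the mean of the clocks, any clock may stand still while others catch up.

For each pair $k$ add a *return link* $e$ from $d_k$ to $o_k$, with $\nu_e=\rho_k$ and $M_e(t)=\int_0^t\rho_k$. The links of $A$ will be called *real*. A link $e$ always runs from $v$ to $w$ in what follows. Its proposed queueing delay is

$$q_e=\ell_w-\ell_v-c_e$$

if it is real, and $q_e=+\infty$ if it is a return link. For flows $y$ on all links, let $(\operatorname{div}y)_v$ be the flow leaving $v$ minus the flow entering $v$.

**Definition 2.** *A pair $(\ell,y)$ on an interval, with $\ell$ nondecreasing and Lipschitz, is admissible if, for all links and almost everywhere,*

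$$y_e=\nu_e(\ell_w)\,\ell_w'\,H_e,\tag{4}$$

*where $H_e$ is measurable, $0\le H_e\le1$, $H_e=1$ where $q_e>0$, and $H_e=0$ where $q_e<0$. A clock solution is an admissible pair with $\ell\in D$ and $\operatorname{div}y=0$ almost everywhere.*

For example, suppose that the only route is one link from $o$ to $d$ with $c_e=\nu_e=1$, and that the demand rate is 2 on $[0,1)$. In one clock solution $(\ell_o,\ell_d)$ moves from $(0,0)$ to $(0,1)$ with no flow. It then moves in a straight line to $(1,3)$, carrying all the demand. Finally it moves to $(2,3)$ and onwards in the direction $(1,1)$, again with no flow.

The *all-or-nothing flow* $y(\ell)$ is given by (4) with $H_e=\mathbf 1\{q_e>0\}$. Let $\kappa$ be the maximum over nodes of the sum of $\sup_t\nu_e(t)$ over all entering links, including return links. Define

$$\phi(\ell)(\theta)=\frac1\kappa\int_0^\theta\operatorname{div}y(\ell).\tag{5}$$

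The components of $\operatorname{div}y$ sum to zero and $(\operatorname{div}y)_v\ge-\kappa\ell_v'$. Hence $\ell+\phi(\ell)\in D$ whenever $\ell\in D$.

Let $\Pi_n$ denote linear interpolation on a partition of $[0,\Theta]$ with mesh $h_n$, or the identity if $h_n=0$. It maps $D$ into $D$ and moves each point by at most $Nh_n$. Given $\ell^1\in D$ and step lengths $\alpha_n\in(0,1]$, the process is

$$\ell^{n+1}=(1-\alpha_n)\ell^n+\alpha_n\Pi_n\big(\ell^n+\phi(\ell^n)\big).\tag{6}$$

From a piecewise linear start, such as $\ell^1_v(\theta)=\theta$, each iteration is a finite calculation.

A pair $(\ell,y)$ on $[0,\Theta]$ has cumulative inflows

$$U_e(t)=\int_0^\Theta y_e(\theta)\,\mathbf 1\{\ell_v(\theta)\le t\}\,d\theta,\qquad e\in A.\tag{7}$$

Let $U^n$ be the inflow vector of $(\ell^n,y(\ell^n))$. For weights $\gamma_i>0$, the output of the method is the running average

$$\bar U^n=\frac{\sum_{i=1}^n\gamma_iU^i}{\sum_{i=1}^n\gamma_i},\tag{8}$$

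together with the exit times $\bar T^n$ obtained from it by (1). With $\gamma_i=1$, (8) is the usual MSA update with weight $1/n$ on the newest flow.

## 4 Clock solutions and equilibrium

Two standard facts are used without further comment. The derivative of a Lipschitz function vanishes almost everywhere on each level set. Also, $(M_e\circ\ell_w)'=\nu_e(\ell_w)\ell_w'$ almost everywhere.

**Lemma 1.** *Let $z\ge0$ be a link flow vector with $\operatorname{div}z=0$. Suppose that there is a vector $p$ with $p_w-p_v\ge c_e$ on every real link with $z_e>0$. Then $z$ is a sum of flows on cycles, each consisting of the return link of a pair $k$ and a route in $R_k$.*

*Proof.* Decompose $z$ into flows on simple cycles. Since $p$ increases strictly along the real links used, every cycle contains a return link. The return links all enter the hub or all leave it, so a simple cycle contains only one. $\square$

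**Lemma 2.** *The inflow vector $U$ of a clock solution is a $\kappa$-Lipschitz equilibrium inflow vector. The return links carry total flow $Q$, and on every real link*

$$T_e(\ell_v(\theta))=\max\{\ell_v(\theta)+c_e,\ \ell_w(\theta)\}.\tag{9}$$

*Proof.* Conservation at $v$ gives $y_e\le\kappa\ell_v'$. Hence $U_e$ is $\kappa$-Lipschitz and $U_e(\ell_v(\theta))=\int_0^\theta y_e$.

Let $g(\theta)$ be the right hand side of (9), and put

$$I=M_e(g)-U_e(\ell_v),\qquad \psi=M_e(\ell_v+c_e)-U_e(\ell_v).$$

By (4), $I$ is nondecreasing and is constant on intervals where $q_e>0$. Also $\psi\le I$, with equality where $q_e\le0$, which includes $\theta=0$. Taking the last point of $[0,\theta]$ at which $q_e\le0$ shows that $I(\theta)=\max_{[0,\theta]}\psi$. This maximum is the supremum in (1) at $t=\ell_v(\theta)$, because negative $s$ give smaller values than $s=0$. This proves (9).

Apply Lemma 1 at almost every $\theta$, removing cycles in a fixed order so that the cycle flows $\xi_r(\theta)$ are measurable. Then

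$$\sum_{r\in R_k}\xi_r=\rho_k(\ell_{o_k})\ell_{o_k}',\qquad y_e=\sum_{r\ni e}\xi_r\quad(e\in A).$$

In particular $U_e\le Q$, so (9) gives $\ell_w\le\ell_v+c_e+Q/\nu_{\min}$. Some clock is at least $\Theta$ at index $\Theta$. By strong connectivity and the choice of $\Theta$, every clock is then at least 1. The return links therefore carry the whole demand.

Let $X_r(t)\,dt$ be the image of the measure $\xi_r(\theta)\,d\theta$ under $\ell_{o_k}$. These images sum over $R_k$ to $\rho_k(t)\,dt$, so the densities exist and meet the demand. By (9) and monotonicity of the exit times, every $r\in R_k$ satisfies $T_r(\ell_{o_k}(\theta))\ge\ell_{d_k}(\theta)$. If $\xi_r(\theta)>0$, then $q_e\ge0$ along $r$, and (9) shows that the route reaches each of its nodes $v$ exactly at time $\ell_v(\theta)$. Hence only least costly routes are used, and (7) becomes (3). $\square$

The next lemma takes the place of monotonicity. It concerns random clocks whose flows are balanced only on average. If they also produce no entropy on average, then the clocks at all used nodes advance in non-random proportions.

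**Lemma 3.** *For every vector $p$ there is $\delta(p)>0$ with the following property. Let $(\ell,y)$ be a random admissible pair on $[a,b]$, with uniformly bounded slopes $\lambda=\ell'$, with $\ell(a)=p$, and with $\ell_v(b)\le p_v+\delta(p)$ for all $v$. Put $Y=\mathbb E\int_a^by$ and $L=\mathbb E\,\ell(b)-p$. Suppose that*

$$\operatorname{div}Y=0,\qquad \mathbb E\int_a^b\sum_v(\operatorname{div}y)_v\log(\lambda_v+\eta)=0\quad\text{for all }\eta>0.\tag{10}$$

*Let $W$ be the set of end nodes of links with $Y_e>0$. Then there is a scalar random variable $\Gamma$ such that, almost surely, $\ell_v(b)-p_v=\Gamma L_v$ for all $v\in W$.*

*Proof.* Choose $\delta(p)$ smaller than every non-zero value of $|p_w-p_v-c_e|$, and so small that each $\nu_e$ is constant on $[p_w,p_w+\delta(p)]$. The capacities can then be treated as constants. Any $q_e$ that is non-zero at $a$ keeps its sign on $[a,b]$.

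Call $e$ *used* if $Y_e>0$. Other links almost surely carry no flow and are omitted from all sums. A used link has $q_e(a)\ge0$. Each node of $W$ is entered by a used link, since $\operatorname{div}Y=0$. As $Y_e\le\nu_eL_w$, it follows that $L_v>0$ on $W$. For $v\in W$ define

$$u_v=\lambda_v/L_v,\qquad \Gamma_v=\int_a^bu_v,$$

so that $\mathbb E\Gamma_v=1$.

The second condition in (10) can be written as

$$\sum_e\mathbb E\int_a^b y_e\log\frac{\lambda_w+\eta}{\lambda_v+\eta}=0.$$

Since $\log x\ge1-1/x$ and $y_e\le\nu_e\lambda_w$, each integrand is at least $-\nu_e(\lambda_v+\eta)$. Fatou's lemma as $\eta\to0$ therefore gives

$$\sum_e\mathbb E\int_a^b y_e\log(\lambda_w/\lambda_v)\le0,$$

where an integrand is zero if $y_e=0$. Moreover $\sum_eY_e\log(L_w/L_v)=0$, because $\operatorname{div}Y=0$. Subtracting this identity and using $y_e=\nu_eL_wH_eu_w$ gives

$$\sum_e\nu_eL_w\Big(\mathbb E\int_a^bH_e\,G(u_w,u_v)+\mathbb EJ_e\Big)\le0.\tag{11}$$

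Here $G(x,z)=x\log(x/z)-x+z$ takes values in $[0,\infty]$ and vanishes only when $x=z$, and

$$J_e=\int_a^bH_e(u_w-u_v).$$

Define also $J_e^*=\int_a^b(1-H_e)(u_v-u_w)$. Then $J_e-J_e^*=\Gamma_w-\Gamma_v$, so $\mathbb EJ_e=\mathbb EJ_e^*$.

This common mean is non-negative. To see this, write $x_\pm=\max\{\pm x,0\}$ and notice that if $q_e(a)=0$, then

$$\int_a^bH_eq_e'=q_e(b)_+,\qquad \int_a^b(1-H_e)q_e'=-q_e(b)_-.$$

There are three cases.

(a) If $q_e(a)>0$, then $H_e=1$ throughout and $J_e^*=0$.

(b) If $q_e(a)=0$ and $L_w>L_v$, then

$$J_e^*=\frac{q_e(b)_-}{L_w}+\Big(\frac1{L_v}-\frac1{L_w}\Big)\int_a^b(1-H_e)\lambda_v\ \ge0.$$

(c) If $q_e(a)=0$ and $L_w\le L_v$, then

$$J_e=\frac{q_e(b)_+}{L_v}+\Big(\frac1{L_w}-\frac1{L_v}\Big)\int_a^bH_e\lambda_w\ \ge0.$$

Every term of (11) is thus non-negative, and so every term vanishes. It follows that $H_e(u_w-u_v)=0$ almost everywhere, and hence that $J_e=0$ almost surely.

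In cases (a) and (b), $J_e^*$ is non-negative with mean zero, so $\Gamma_w=\Gamma_v$ almost surely. In case (c), $\mathbb E\int H_e\lambda_w=Y_e/\nu_e>0$, so $J_e=0$ forces $L_w=L_v$ and $q_e(b)\le0$. Since $\mathbb Eq_e(b)=L_w-L_v=0$, it follows that $q_e(b)=0$ almost surely. Again $\Gamma_w=\Gamma_v$.

By Lemma 1, every used link lies on a cycle of used links through the hub. Hence all the $\Gamma_v$ coincide. $\square$

Clock solutions need not be unique, since the clock at an unused node has some freedom. Before they can be averaged, it must be shown that this freedom does not affect travel times.

**Lemma 4.** *All clock solutions have the same link exit times.*

*Proof.* The freedom is removed by advancing each clock as far as it can go without creating flow. Put $B=N\Theta+1$. For $t\in[0,B]$, let $\sigma_w(t)$ be the first time at or after $t$ at which a pair with origin $w$ has positive demand, or $B$ if there is none. For $p\in[0,B]^N$, let $\operatorname{cl}(p)$ be the greatest vector $z$ satisfying

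$$z_w\le\sigma_w(p_w)\ \text{ for all }w,\qquad z_w\le\max\{p_w,z_v+c_e\}\ \text{ for all }e\in A.\tag{12}$$

It exists because the solutions of (12) include $p$, are bounded above and are closed under suprema. Three properties are needed.

(i) *The map $\operatorname{cl}$ is order preserving, and $p\le\operatorname{cl}(p)=\operatorname{cl}(\operatorname{cl}(p))$.* Only the equality needs proof. If $z=\operatorname{cl}(p)$ and $z'=\operatorname{cl}(z)\ge z$, then $\sigma_w(z_w)=\sigma_w(p_w)$ and

$$z_w'\le\max\{z_w,z_v'+c_e\}\le\max\{p_w,z_v'+c_e\}.$$

Thus $z'$ satisfies (12), and $z'=z$.

(ii) *If no flow enters $w$ in an admissible pair on $[a,b]$ with clocks in $[0,B]$, then the inequalities (12) for $z_w$ hold with $p=\ell(a)$ and $z=\ell(b)$.* If the first failed, $\ell_w$ would cross an interval of positive demand. If the second failed, $\ell_w$ would increase while $q_e>0$. Either event creates flow into $w$, by (4).

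(iii) *In a clock solution, for almost every $\theta$, $\operatorname{cl}(\ell(\theta))$ and $\ell(\theta)$ agree at both ends of each link with $y_e(\theta)>0$.* By Lemma 1, such a node lies on a route whose origin $o$ has $\sigma_o(\ell_o)=\ell_o$ and whose links have $q_e\ge0$. The claim follows from (12) by induction along the route.

For a clock solution, let $m(\theta)$ be the total flow on return links over $[0,\theta]$. It rises continuously from 0 to $Q$. On an interval where it is constant there is no flow at all, by Lemma 1. Properties (i) and (ii) then show that

$$\operatorname{cl}(\ell(\theta))=P(m(\theta))$$

for a nondecreasing function $P$ on $[0,Q]$. It will be shown that $P$ is the same for all clock solutions and that it determines the exit times.

Take two clock solutions, indexed by $i=1,2$. Both have $P^i(0)=\operatorname{cl}(0)$. Let $m_*$ be the supremum of those $m$ for which $P^1=P^2$ on $[0,m]$. If $m^1(\theta)<m_*$, then

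$$\ell^1(\theta)\le P^1(m^1(\theta))=P^2(m^1(\theta))\le P^2(m_*).$$

When $m_*>0$, let $\theta$ increase to the first index with $m^1=m_*$. Property (i) gives $P^1(m_*)\le P^2(m_*)$. By symmetry, the two functions have a common value $p$ at $m_*$.

Suppose that $m_*<Q$. Let $a_i$ be the last index with $m^i=m_*$, and put $\tilde\ell^i=\max\{\ell^i,p\}$ componentwise on $[a_i,\Theta]$. Then $\tilde\ell^i(a_i)=p$. By (iii), both ends of a link carrying flow after $a_i$ have clocks at least equal to the corresponding components of $p$. The pair $(\tilde\ell^i,y^i)$ is therefore admissible, as the following cases show almost everywhere.

- Where $\ell^i_w\le p_w$, both $y^i_e$ and $(\tilde\ell^i_w)'$ vanish.
- Where $\ell^i_w>p_w$ and $y^i_e>0$, neither end clock has changed.
- Where $\ell^i_w>p_w$ and $y^i_e=0$, the clock at $w$ is unchanged and $q_e$ has not increased, so zero flow remains admissible.

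Take $m>m_*$ and choose $b_i$ with $m^i(b_i)=m$. As $m$ decreases to $m_*$, $b_i\to a_i$. Rescale each interval $[a_i,b_i]$ to $[0,1]$, scaling the flow rates accordingly, and select one of the two pairs with probability $1/2$ each. Both have $\operatorname{div}y^i=0$, so Lemma 3 applies when $m$ is close enough to $m_*$. It gives

$$\tilde\ell^i_v(b_i)-p_v=\Gamma^iL_v\qquad(v\in W).$$

The demands are constant on the clock ranges involved, so each return link $e$ carries $\Gamma^iY_e$ in pair $i$. Summing over return links gives $m-m_*=\Gamma^i(m-m_*)$. Hence $\Gamma^i=1$, and the vectors $z^i=\tilde\ell^i(b_i)$ agree on $W$.

No flow enters a node outside $W$. By (ii) and $p\le z^2$, the vector $z^1$ therefore satisfies (12) with $z^2$ in place of $p$. Thus $z^1\le\operatorname{cl}(z^2)$, and by (i) and symmetry $\operatorname{cl}(z^1)=\operatorname{cl}(z^2)$. Since $\ell^i(b_i)\le z^i\le P^i(m)$, this says that $P^1(m)=P^2(m)$ for all $m$ just above $m_*$, a contradiction. Hence $P^1=P^2$.

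Finally, every clock solution satisfies

$$T_e(t)=\max\big\{t+c_e,\ \sup\{P_w(m):P_v(m)\le t\}\big\},\tag{13}$$

with $\sup\emptyset=-\infty$. Indeed, for $z=\operatorname{cl}(\ell(\theta))$, (9) and (12) give $T_e(z_v)\ge\max\{z_v+c_e,\ell_w(\theta)\}\ge z_w$. This proves that the left hand side is at least the right.

For the reverse inequality, suppose that $T_e(t)>t+c_e$. The supremum in (1) is then attained at some $s$ with $U_e(s)<U_e(t)$. Let $t'\le t$ be the first time with $U_e(t')=U_e(t)$. Since $s<t'$, (1) gives $T_e(t')=T_e(t)$. For each $t''<t'$, a set of indices of positive measure has $y_e>0$ and $t''<\ell_v\le t'$. At almost all of these, (iii) and (9) give $P_v=\ell_v\le t$ and $P_w=\ell_w\ge T_e(t'')$. Letting $t''\to t'$ proves (13). $\square$

Let $T^*$ denote the common exit times, and let $\mathcal E$ be the convex hull of the inflow vectors of clock solutions. Lemma 6 will show that $\mathcal E$ is non-empty.

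**Theorem 1.** *Every member of $\mathcal E$ is a $\kappa$-Lipschitz equilibrium inflow vector with exit times $T^*$.*

*Proof.* For a clock solution, the largest maximiser in (1) is the last time $s\le t$ with $T_e^*(s)=s+c_e$. This time is common to all clock solutions, so (1) holds with $T^*$ for any convex combination of their inflows. With the exit times fixed, the conditions of Definition 1 are preserved by taking the same combination of route flows. $\square$

## 5 Convergence of the discrete averaging processes

Let $\tau$ represent accumulated step length. The continuous counterpart of (6) is

$$\kappa\big(\ell(\tau_2,\theta)-\ell(\tau_1,\theta)\big)=\int_{\tau_1}^{\tau_2}\!\!\int_0^\theta\operatorname{div}y,\tag{14}$$

with $(\ell(\tau),y(\tau))$ admissible for almost every $\tau$.

Let $\mathcal X$ consist of all pairs $\omega=(\ell,y)$ in which $\ell:\mathbb R\to D$ is $N\Theta$-Lipschitz and each $y_e:\mathbb R\times[0,\Theta]\to[0,\kappa N]$ is measurable. With locally uniform convergence of $\ell$ and weak-star convergence of $y$ in $L^\infty$, this is a compact metrisable space. Shifts in $\tau$ act continuously on it. Let $\mathcal S\subset\mathcal X$ be the set of solutions of the continuous system for all real $\tau$.

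**Lemma 5.** *Suppose that measurable maps $\ell^j:\mathbb R\to D$ converge locally uniformly to a continuous map $\ell$, and that $y^j\to y$ in the weak-star sense. If each $(\ell^j(\tau),y^j(\tau))$ is admissible for almost every $\tau$, then so is $(\ell(\tau),y(\tau))$. In particular, $\mathcal S$ is closed.*

*Proof.* Admissibility means that $0\le y_e\le\partial_\theta M_e(\ell_w)$, with equality on the left where $q_e<0$ and on the right where $q_e>0$. The functions $M_e(\ell_w^j)$ converge locally uniformly and have uniformly bounded $\theta$-derivatives. These derivatives therefore converge in the weak-star sense, and the inequalities pass to the limit. On any compact subset of $\{q_e>0\}$ or of $\{q_e<0\}$, the function $q_e^j$ eventually has the same sign as $q_e$. Hence the equalities pass to the limit too. So does (14). $\square$

**Theorem 2.** *Under every shift-invariant probability measure on $\mathcal S$, the clocks are almost surely independent of $\tau$.*

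*Proof.* An invariant probability measure for a continuous flow on a compact metric space is a mixture of ergodic ones. It therefore suffices to consider an ergodic measure $\mu$.

Let $a$ be the largest number in $[0,\Theta]$ such that, almost surely, $\ell(\tau,\theta)$ equals one non-random function of $\theta$ for all $\tau$ and all $\theta\le a$. It exists by continuity, since $\ell(\tau,0)=0$. Suppose that $a<\Theta$. Let $p$ be the common value of $\ell(\tau,a)$, and take

$$a<b\le\min\{\Theta,\ a+\delta(p)/N\}.$$

Draw $\omega$ from $\mu$ and, independently, $\tau$ uniformly from $[0,1]$. This gives a random admissible pair on $[a,b]$. Jointly measurable versions of $y$ and $\lambda=\partial_\theta\ell$ are obtained as limits of local averages.

By invariance, $\ell(1,b)-\ell(0,b)$ has mean zero. Hence (14) gives the first condition in (10). Differentiating (14) in $\theta$ shows that, for almost every $\theta$, $\lambda$ has a version that is Lipschitz in $\tau$ with $\kappa\,\partial_\tau\lambda=\operatorname{div}y$. Consider the entropy

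$$V_\eta(\tau)=\int_a^b\sum_v(\lambda_v+\eta)\log(\lambda_v+\eta)\,d\theta.$$

Since the components of $\operatorname{div}y$ sum to zero, the chain rule gives

$$\kappa\big(V_\eta(1)-V_\eta(0)\big)=\int_0^1\!\!\int_a^b\sum_v(\operatorname{div}y)_v\log(\lambda_v+\eta).$$

The entropy is a bounded measurable function of $\ell(\tau)$, so the left hand side has mean zero by invariance. This is the second condition in (10).

Lemma 3 now gives $\ell_v(\tau,b)-p_v=\Gamma L_v$ for $v\in W$. If $v\notin W$, no flow enters or leaves $v$ on $[0,1]\times[a,b]$, so $\ell_v(\tau,b)$ is constant for $\tau\in[0,1]$ by (14). The clocks at $b$ sum to $Nb$. If $W$ is non-empty, this determines $\Gamma$ from the clocks outside $W$, so $\Gamma$ does not depend on $\tau$ either.

Thus $\ell(\tau,b)$ is almost surely constant on $[0,1]$. By invariance it is constant on $\mathbb R$, and by ergodicity it is non-random. Applying this to a countable dense set of values of $b$ contradicts the choice of $a$. Hence $a=\Theta$. $\square$

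**Lemma 6.** *The set $\mathcal E$ is non-empty. For every $\epsilon>0$ there is $\delta>0$ such that $\operatorname{dist}(\bar U^n,\mathcal E)\le\epsilon$, from any starting point in $D$, whenever*

$$\alpha_i,h_i\le\delta\ \ (i\le n),\qquad \frac{\gamma_1}{\alpha_1}\le\dots\le\frac{\gamma_n}{\alpha_n}\le\delta\sum_{i=1}^n\gamma_i.\tag{15}$$

*Proof.* Take any sequence of runs in which run $j$ satisfies (15) with $\delta_j\to0$. Such sequences exist, for example with constant steps and weights. It suffices to show that $\mathcal E$ is non-empty and that the distance from the output to $\mathcal E$ tends to zero along a subsequence.

Continue each run indefinitely with its last step length and partition, and put $\tau_i=\sum_{i'<i}\alpha_{i'}$. Define $\omega_j=(\ell,y)\in\mathcal X$ by interpolating linearly between the values $\ell(\tau_i)=\ell^i$ and setting $y(\tau)=y(\ell^i)$ on $[\tau_i,\tau_{i+1})$. For $\tau<0$ use the initial values.

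The flow $y(\tau)$ is admissible for the uninterpolated clocks, which are within $N\Theta\delta_j$ of $\ell(\tau)$. For positive times, (14) holds with error at most $\kappa N\delta_j|\tau_2-\tau_1|$. By Lemma 5, every limit of shifts of the $\omega_j$ by amounts tending to $+\infty$ lies in $\mathcal S$.

Let $f_j$ be the probability density equal to $\gamma_i/(\alpha_i\sum_{i'\le n}\gamma_{i'})$ on $[\tau_i,\tau_{i+1})$ for $i\le n$, and zero elsewhere. By (15), $f_j\le\delta_j$ and its total variation is at most $2\delta_j$. Therefore

$$\int|f_j(\tau+s)-f_j(\tau)|\,d\tau\le2\delta_j|s|.\tag{16}$$

Let $\mu_j$ be the law of $\omega_j$ shifted by a random amount with density $f_j$. Pass to a subsequence along which $\mu_j$ converges weakly to some $\mu$. By (16), $\mu$ is invariant. Shifts smaller than $\delta_j^{-1/2}$ have probability at most $\delta_j^{1/2}$, so $\mu$ is supported on $\mathcal S$.

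For $\omega\in\mathcal X$, let $U^\omega$ be the average over $\tau\in[0,1]$ of the inflows (7) of $(\ell(\tau),y(\tau))$. By Theorem 2, $\ell$ is independent of $\tau$ for $\mu$-almost every $\omega$. For fixed clocks the admissible flows form a convex set, so (14) shows that $(\ell,\int_0^1y\,d\tau)$ is then a clock solution. Hence $U^\omega\in\mathcal E$ almost surely, and $\mathcal E$ is non-empty.

Use for the moment the norm $\|U\|_1=\max_e\int_{-1}^{N\Theta+1}|U_e|$. For continuous $g$, the integral

$$\int g\,dU_e^\omega=\int_0^1\!\!\int_0^\Theta y_e\,g(\ell_v)$$

is continuous in $\omega$. Weak convergence of these measures implies bounded, almost everywhere convergence of their distribution functions. Thus $F(\omega)=\operatorname{dist}_1(U^\omega,\mathcal E)$ is continuous, and

$$\int F\,d\mu_j\to\int F\,d\mu=0.$$

The output $\bar U$ of run $j$ is the $f_j$-average of the inflows calculated with the uninterpolated clocks. Interpolating the clocks changes those inflows by $O(\delta_j)$ in $\|\cdot\|_1$, since a bounded amount of flow is displaced by $O(\delta_j)$ in time. By (16), a further averaging over a unit interval changes the result by $O(\delta_j)$. Hence

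$$\Big\|\bar U-\int U^\omega\,d\mu_j\Big\|_1=O(\delta_j).$$

Distance to a convex set is a convex function, so

$$\operatorname{dist}_1(\bar U,\mathcal E)\le\int F\,d\mu_j+O(\delta_j)\to0.$$

Finally, $\bar U_e$ is nondecreasing and members of $\mathcal E$ are $\kappa$-Lipschitz. All of these functions vanish for $t<0$ and are constant for $t\ge N\Theta$. A discrepancy greater than $\epsilon$ at one time therefore gives a discrepancy of at least $\epsilon/2$ on a subinterval of $[-1,N\Theta+1]$ of length $\min\{1,\epsilon/(2\kappa)\}$. So the distance also tends to zero in the supremum norm. $\square$

The following theorem treats a fixed step length, and allows a fixed partition.

**Theorem 3.** *Consider the model of section 2, with a single origin or a single destination and step function demands and capacities. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\alpha_n=\alpha\le\delta$, $h_n\le\delta$ and $\gamma_n=1$ for all $n$, then for every $\ell^1\in D$ and every $n\ge1/(\alpha\delta)$,*

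$$\operatorname{dist}(\bar U^n,\mathcal E)\le\epsilon,\qquad \|\bar T^n-T^*\|\le2\epsilon/\nu_{\min}.$$

*Proof.* Conditions (15) hold, so Lemma 6 gives the first inequality. The second follows from (2) and Theorem 1. $\square$

Decreasing the step length and the mesh gives exact convergence. No relation between their rates of decrease is required.

**Theorem 4.** *Consider the model of section 2, with a single origin or a single destination and step function demands and capacities. Suppose that*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad h_n\to0.$$

*Take $\gamma_n=\alpha_n$. Alternatively, if $\alpha_n$ is nonincreasing and $n\alpha_n\to\infty$, take $\gamma_n=1$. Then, for every $\ell^1\in D$,*

$$\operatorname{dist}(\bar U^n,\mathcal E)\to0,\qquad\|\bar T^n-T^*\|\to0.$$

*Thus the averaged cumulative inflows converge uniformly to a set of equilibrium inflow vectors. The link travel times converge uniformly to equilibrium travel times that do not depend on the starting point, step lengths or partitions.*

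*Proof.* Given $\epsilon>0$, take $\delta$ from Lemma 6 and choose $n_0$ such that $\alpha_i,h_i\le\delta$ for all $i\ge n_0$. Regard $\ell^{n_0}$ as a new starting point. For both choices of weights, $\gamma_i/\alpha_i$ is nondecreasing. The last inequality in (15) becomes, respectively,

$$1\le\delta\sum_{i=n_0}^n\alpha_i\qquad\text{or}\qquad1\le\delta(n-n_0+1)\alpha_n,$$

and so holds for large $n$. The weighted average of $U^{n_0},\dots,U^n$ is then within $\epsilon$ of $\mathcal E$. The earlier inflows are bounded and their share of the total weight tends to zero. Hence $\limsup_n\operatorname{dist}(\bar U^n,\mathcal E)\le\epsilon$. Since $\epsilon$ was arbitrary, the first limit follows. The second follows from (2) and Theorem 1. $\square$

Notice that Theorem 4 covers the classical step length $\alpha_n=1/n$, with flows weighted by step length. It also covers $\alpha_n=1/\sqrt n$, with the ordinary arithmetic mean of the all-or-nothing flows. The conclusion concerns these averages. The all-or-nothing flows themselves may continue to switch, and the clocks $\ell^n$ are not claimed to converge.

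## 6 Conclusion

A method of successive averages was shown to converge in the continuous-time vertical queueing model with a single origin or a single destination, positive free-flow times, and piecewise constant demands and positive capacities. Routes may pass through any number of bottlenecks. The route cost is never differentiated and is not assumed to be monotone. Both requirements are replaced by an entropy inequality, which becomes available when node clocks are averaged in place of route flows.

The proof uses compactness and gives no rate, and the practical speed of the method has not been tested. Piecewise constant data are used in Lemma 3, and the common origin or destination is used to identify cycles with routes in Lemma 1. Whether either assumption can be relaxed is not settled here.
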